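# On the Shape Hessian of a Tracking Functional at Arbitrary Open Sets and Sharp Conditions on the Data

Claude

*Autonomous unpublished manuscript*

**Abstract** The tracking cost for the Dirichlet–Poisson problem, integrated over a hold-all domain, is studied at an arbitrary bounded open set under Lipschitz deformations. For square integrable data, a re-arrangement of the cost shows that the shape Hessian exists if and only if one explicit boundary functional is twice differentiable. As a consequence, it exists at every open set if the source and the target are Dini continuous or lie in the Besov space $B^{2/q}_{q,q'}$, where $2\le q\le\infty$. It exists at every Lipschitz domain if they are square-Dini continuous or lie in $B^{1/q}_{q,1}$. Counterexamples, planar in the square-Dini case, show that each of the four conditions is optimal in its scale. Under these conditions, an expression for the Hessian is derived that needs neither a normal vector nor a curvature. If the cost is integrated over the variable domain only, a geometric term must be added, which requires more regularity of the target.

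**Keywords** Shape optimization · Shape Hessian · Nonsmooth domains · Besov spaces · Dini condition

**Mathematics Subject Classification** 49Q10 · 49Q12 · 35J25 · 42B37

## 1 Introduction

Second order optimality conditions and Newton-type methods for shapes both rest on the existence of a shape Hessian. Classical derivations differentiate the state equation [1] or a saddle point [2]. Building on [3], Kasumba and Kunisch [4, Theorem 4.1] obtained the Hessian of the tracking functional by re-arranging the cost. They assume a domain and deformation fields of class $C^{2,1}$, and a source $f$ and a target $y_d$ in $H^1$.

It is known that the regularity of the domain can be dropped if the data are smooth enough, because the transported state is then twice differentiable [5, Chap. 5]. Lamboley, Novruzi and Pierre [6, Theorem 2.3] obtain $C^2$ regularity of quadratic costs at bounded domains for data in $W^{2,\infty}$. Laurain [7] gives distributed second order expressions for the Dirichlet energy on open sets, under Sobolev assumptions on the source, and boundary expressions for more regular sets. Related calculi are developed in [8, 9]. To our knowledge, the regularity of the data that a Hessian actually requires has not been determined.

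In this paper we determine it for the cost $J_0$ integrated over a hold-all domain. The cost of [4] is the sum of $J_0$, a constant, and a geometric term that does not involve the state. For every bounded open set and all data in $L^2$, Theorem 3.1 gives a necessary and sufficient condition for the Hessian of $J_0$ to exist. Theorems 4.1 and 5.1 turn it into sharp conditions on the data:

- At arbitrary open sets, the thresholds are Dini continuity and $B^{2/q}_{q,q'}$, $q\ge2$.
- At Lipschitz domains, they are square-Dini continuity (shown to be necessary in the plane) and $B^{1/q}_{q,1}$, $q\ge2$.

In particular, Hölder continuous data of any exponent suffice at every open set, and data in $H^s$ suffice at all Lipschitz domains exactly when $s>1/2$. The case of $H^1$ data at open sets is also accessible by the classical transport argument; what is new there is its optimality in the scale $H^s$. We also point out that $y_d\in H^1$, as assumed in [4], is not enough for the geometric term (Remark 4.1).

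Several ideas are borrowed. The re-arrangement of the cost comes from [3, 4]. Differentiating a potential kernel along a deformation goes back to interior variations [10]; see [11, 12] for capacities. Lemma 4.2 rests on a version of Dahlberg's bilinear estimate [13]. The planar counterexample is in the spirit of the $C^1$ domain of Jerison and Kenig [14] on which second derivatives of solutions fail to be integrable.

Section 2 fixes the setting. The criterion is proved in Sect. 3, the Hessian is computed in Sect. 4, and the counterexamples are given in Sect. 5.

## 2 Setting of the Problem, Notation and Definitions

Let $d\ge2$, let $D\subset\mathbb R^d$ be an open ball, and let $\Omega$ be any nonempty open set with $\bar\Omega\subset D$. Put $\Gamma:=\partial\Omega$. For $h\in L^2(D)$, let $G_\Omega h\in H^1_0(\Omega)$ be the weak solution of $-\Delta z=h$ in $\Omega$, extended by zero. We write $G:=G_D$, and $G(x,\xi)$ for its kernel.

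Throughout, $f,y_d\in L^2(D)$, and
$$y:=G_\Omega f,\qquad g:=y-y_d,\qquad p:=G_\Omega g,\qquad u:=Gf,\qquad v:=Gy_d .$$
Thus $y$ is the state, $p$ is the adjoint state, and $u,v\in H^2(D)$. We consider
$$J(\Omega):=\frac12\int_\Omega|y-y_d|^2,\qquad J_0(\Omega):=\frac12\int_D|y-y_d|^2,\qquad M(\Omega):=\frac12\int_\Omega y_d^2 .$$
The functional of [4] is $J$, and $J=J_0+M-\frac12\|y_d\|^2_{L^2(D)}$.

### 2.1 Shape Derivative and Shape Hessian

Fix a ball $D'$ with $\bar\Omega\subset D'$ and $\overline{D'}\subset D$. Let $\Theta$ be the Banach space of Lipschitz fields on $\mathbb R^d$ that vanish outside $D'$. For small $\theta\in\Theta$, the map $T_\theta:=\mathrm{id}+\theta$ is bi-Lipschitz from $D$ onto $D$. Set $\mathcal J(\theta):=J_0(T_\theta\Omega)$.

**Definition 2.1** A map on $\Theta$ is *twice differentiable at* $0$ if it is $C^1$ near $0$ and its derivative is Fréchet differentiable at $0$. We call $J_0$ *twice differentiable at* $\Omega$ if $\mathcal J$ has this property, and likewise for $J$ and $M$.

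The Eulerian derivatives used in [4] are
$$dJ_0(T_\theta\Omega)V=\mathcal J'(\theta)[V\circ T_\theta],\qquad d^2J_0(\Omega)(V,W)=\frac{d}{dt}\,dJ_0(T_{tW}\Omega)V\Big|_{t=0^+}.$$
Suppose that $\mathcal J$ is $C^1$, $V\in\Theta\cap C^2$ and $W\in\Theta$. Then $V\circ T_{tW}=V+t\,DV\,W+o(t)$ in $\Theta$. Hence
$$d^2J_0(\Omega)(V,W)=\frac{d}{dt}\mathcal J'(tW)V\Big|_{t=0^+}+\mathcal J'(0)[DV\,W],\tag{1}$$
and one side exists if and only if the other does. We prove existence in the Fréchet sense and non-existence in the Eulerian sense.

### 2.2 Classes of Data

Let $\Pi_j$, $j\ge0$, be the Littlewood–Paley projections. The Besov norm is $\|h\|_{B^s_{q,r}}:=\|(2^{js}\|\Pi_jh\|_{L^q})_j\|_{\ell^r}$. Standard properties of these spaces are used as in [15], and $q'$ denotes the conjugate exponent of $q$. With $\omega_h$ the modulus of continuity of $h$, put
$$[h]:=\|h\|_\infty+\Big(\int_0^1\omega_h(t)^2\,\frac{dt}t\Big)^{1/2}.$$

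**Definition 2.2** A function $h\in L^2(D)$ is *admissible for* $\Omega$ if, for some $\chi\in C_c^\infty(D)$ equal to one near $\Gamma$, one of the following holds:

- (A) $\chi h\in B^{2/q}_{q,q'}$ for some $q\in[2,\infty]$;
- (B) $\Omega$ is Lipschitz and $\chi h\in B^{1/q}_{q,1}$ for some $q\in[2,\infty]$;
- (C) $\Omega$ is Lipschitz and $[\chi h]<\infty$.

For $q=2$, the space in (A) is $H^1$. For $q=\infty$, it contains the Dini continuous functions, because $\|\Pi_jh\|_\infty\le C\omega_h(2^{-j})$ for $j\ge1$.

A *modulus* is a continuous, concave, nondecreasing function $\omega\not\equiv0$ on $[0,\infty)$ with $\omega(0)=0$. We write $C^\omega$ for the Banach space of functions on $\bar D$ with $\omega_h\le C\omega$.

## 3 A Boundary Criterion via Re-arrangement of the Cost

### 3.1 Preliminary Results

Define the *flux* of $h\in L^2(D)$ by $\nu[h]:=h1_\Omega+\Delta G_\Omega h\in H^{-1}(\mathbb R^d)$. Set $\nu_y:=\nu[f]$ and $\nu_p:=\nu[g]$.

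**Lemma 3.1** *The flux is a finite signed measure on $\Gamma$ with $\nu[h](\Gamma)=\int_\Omega h$. It is nonnegative if $h\ge0$, and $|\nu[h]|\le\nu[|h|]$. If $\Omega$ is Lipschitz, then $\nu[h]$ has a density in $L^2(\Gamma)$, of norm at most $C\|h\|_{L^2}$.*

*Proof* The distribution $\nu[h]$ vanishes off $\Gamma$. Let $h\ge0$, $z:=G_\Omega h\ge0$ and $0\le\varphi\in C_c^\infty$. Testing the equation with $\varphi\min(z/\varepsilon,1)$ gives
$$\int\min(z/\varepsilon,1)\,\nabla z\cdot\nabla\varphi\le\int_\Omega h\varphi .$$
Letting $\varepsilon\to0$, we find $\nu[h]\ge0$. Linearity gives the bound for signed $h$, and testing with $\varphi=1$ near $\bar\Omega$ gives the mass. The last assertion is Nečas' estimate $\|\partial_nz\|_{L^2(\Gamma)}\le C\|h\|_{L^2}$ [16, Theorem 4.24]. □

We recall that a positive measure in $H^{-1}$ has finite energy, does not charge polar sets, and acts on $H^1$ by integration of quasi-continuous representatives [17].

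**Lemma 3.2** (cf. [5, Chap. 5]) *Let $l\in\{0,1\}$, $1\le q<\infty$ and $\varphi\in W^{k+l,q}(D)$. Then $\theta\mapsto\varphi\circ T_\theta\in W^{l,q}(D)$ is $C^k$ near $0$. Its $i$-th derivative is $(D^i\varphi\circ T_\theta)(V_1,\dots,V_i)$.*

*Proof* This is clear for $\varphi\in C^\infty(\bar D)$. The $i$-th derivative has norm at most $C\|\varphi\|_{W^{i+l,q}}$, uniformly in $\theta$. The claim follows by density. □

Let $X:=H^1_0(D)$, $I_\theta:=\det DT_\theta$, and
$$a_\theta(\varphi,\psi):=\int_DI_\theta\,(DT_\theta)^{-T}\nabla\varphi\cdot(DT_\theta)^{-T}\nabla\psi .$$
Then $a_\theta(\varphi\circ T_\theta,\psi\circ T_\theta)=a_0(\varphi,\psi)$. Define $S_\theta:X^*\to X$ by $a_\theta(S_\theta\mu,\cdot)=\mu$. Let $P_\theta$ be the $a_\theta$-orthogonal projection of $X$ onto $H^1_0(\Omega)$, and put $R_\theta:=S_\theta^{-1}(\mathrm{Id}-P_\theta)$. The index $\theta=0$ is omitted.

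**Lemma 3.3** *The operators $S_\theta$, $P_\theta$, $R_\theta$ are $C^\infty$ functions of $\theta$ near $0$. The operators $S_\theta$ and $R_\theta$ are symmetric, and*
$$R_\theta-R=-R_\theta(S_\theta-S)R.\tag{2}$$
*The state $y_\theta$ on $T_\theta\Omega$ satisfies*
$$y_\theta\circ T_\theta=P_\theta(u\circ T_\theta)=(\mathrm{Id}-S_\theta R_\theta)(u\circ T_\theta).\tag{3}$$

*Proof* The form $a_\theta$ is symmetric, coercive and smooth in $\theta$. This gives the smoothness and the symmetry. Since $R_\theta$ vanishes on $H^1_0(\Omega)$, we have $R_\theta SR=R_\theta(\mathrm{Id}-P)=R_\theta$. In the same way $RS_\theta R_\theta=R$, and by transposition $R_\theta S_\theta R=R$. Subtraction yields (2).

Finally, $y_\theta$ is the $a_0$-orthogonal projection of $u$ onto $H^1_0(T_\theta\Omega)$. Composition with $T_\theta$ maps this space onto $H^1_0(\Omega)$, which proves (3). □

### 3.2 The Criterion

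The following functional involves only the fluxes of the unperturbed set:
$$\Lambda(\theta):=\langle\nu_y,v\circ T_\theta\rangle-\langle\nu_p,u\circ T_\theta\rangle .$$

**Theorem 3.1** *Let $\Omega$ be any open set with $\bar\Omega\subset D$, and let $f,y_d\in L^2(D)$. Then $\mathcal J$ and $\Lambda$ are $C^1$ near $0$, and $\mathcal J-\Lambda$ is twice differentiable at $0$.*

*Hence $J_0$ is twice differentiable at $\Omega$ if and only if $\Lambda$ is twice differentiable at $0$. For $V\in\Theta\cap C^2$ and $W\in\Theta$, the derivative $d^2J_0(\Omega)(V,W)$ exists if and only if*
$$t\mapsto\Lambda'(tW)V=\langle\nu_y,(\nabla v\circ T_{tW})\cdot V\rangle-\langle\nu_p,(\nabla u\circ T_{tW})\cdot V\rangle\tag{4}$$
*has a right derivative at $0$.*

*Proof* For $\varphi,\psi\in X$, let
$$F(\theta,\varphi,\psi):=\frac12\int_DI_\theta(P_\theta\varphi)^2-a_\theta(P_\theta\varphi,\psi),\qquad \Xi(\theta):=(\theta,u\circ T_\theta,v\circ T_\theta).$$
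By Lemmas 3.3 and 3.2, $F$ is $C^\infty$, and $\Xi$ is $C^1$ with values in $\Theta\times X\times X$. From (3) and $\int y_\theta y_d=a_0(y_\theta,v)$ we get $\mathcal J=F\circ\Xi+\frac12\|y_d\|_{L^2}^2$.

Let $\ell:=F'(\Xi(0))$. Then
$$(F\circ\Xi-\ell\circ\Xi)'(\theta)=\big[F'(\Xi(\theta))-\ell\big]\,\Xi'(\theta).$$
The first factor is differentiable and vanishes at $0$. The second is continuous. Their product is therefore differentiable at $0$.

It remains to compute $\ell$. At $\Xi(0)$,
$$\partial_\varphi F\,\varphi=\int_D g\,P\varphi=a_0(p,\varphi)=\int_\Omega g\varphi-\langle\nu_p,\varphi\rangle,$$
$$\partial_\psi F\,\psi=-a_0(y,\psi)=\langle\nu_y,\psi\rangle-\int_\Omega f\psi .$$
Consequently,
$$\ell(\Xi(\theta))=\partial_\theta F\,\theta+\int_\Omega\big(g\,(u\circ T_\theta)-f\,(v\circ T_\theta)\big)+\Lambda(\theta).$$
The integral is $C^2$ by Lemma 3.2, since $u,v\in H^2(D)$. The last assertion follows from (1). □

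## 4 Shape Hessian via Traces on the Fluxes

### 4.1 Preliminary Results

In the next two lemmas, $\Gamma_0=\{x_d=\phi(x')\}$ is a graph with $\operatorname{Lip}\phi\le L$.

**Lemma 4.1** *Let $2\le q\le\infty$ and $\varphi\in C_c^\infty(\mathbb R^d)$.*

*(i) For every finite positive measure $m\in H^{-1}(\mathbb R^d)$,*
$$\int|\varphi|\,dm\le C\,m(\mathbb R^d)^{1-2/q}\,\|m\|_{H^{-1}}^{2/q}\,\|\varphi\|_{B^{2/q}_{q,q'}} .$$

*(ii) $\|\varphi\|_{L^q(\Gamma_0)}\le C_L\|\varphi\|_{B^{1/q}_{q,1}}$.*

*Proof* Let $\psi:=(1+|x|^2)^{-d}$ and $\psi_j:=2^{jd}\psi(2^j\cdot)$. The function $\Pi_j\varphi$ is reproduced by a Schwartz kernel of scale $2^{-j}$. Hence $|\Pi_j\varphi|\le C\psi_j*|\Pi_j\varphi|$.

(i) Put $c_j:=2^{-j}\|\psi_j*m\|_{L^2}$. Since $\sum_j4^{-j}|\hat\psi(2^{-j}\xi)|^2\le C(1+|\xi|^2)^{-1}$, we have $\sum_j c_j^2\le C\|m\|^2_{H^{-1}}$. Interpolation between $L^1$ and $L^2$ gives
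$$\int|\Pi_j\varphi|\,dm\le C\|\Pi_j\varphi\|_{L^q}\|\psi_j*m\|_{L^{q'}}\le C\,m(\mathbb R^d)^{1-2/q}\,c_j^{2/q}\,2^{2j/q}\|\Pi_j\varphi\|_{L^q}.$$
Sum over $j$ and use Hölder's inequality.

(ii) The surface measure $\sigma$ of $\Gamma_0$ satisfies $\psi_j*\sigma\le C_L2^j$. By Jensen's inequality, $\|\Pi_j\varphi\|_{L^q(\Gamma_0)}\le C_L2^{j/q}\|\Pi_j\varphi\|_{L^q}$. Sum over $j$. □

For (C) we use two known facts. Let $\delta(x):=|x_d-\phi(x')|$, let $O:=\{x_d>\phi(x')\}$, and let $\Phi$ be the fundamental solution of $-\Delta$.

First, for compactly supported $k\in L^2(\Gamma_0)$, the function $U:=\partial_j\Phi*(k\sigma)$ satisfies
$$\sup_{\varepsilon\ne0}\|U(\cdot+\varepsilon e_d)\|^2_{L^2(\Gamma_0)}+\int_{\mathbb R^d\setminus\Gamma_0}\delta|\nabla U|^2\le C_L\|k\|^2_{L^2(\Gamma_0)}.\tag{5}$$
This combines the Coifman–McIntosh–Meyer theorem [18] with the area integral estimate [19].

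Second, there is an adapted distance $\rho\in C^\infty(O)$, see [20]. It satisfies
$$\rho\approx\delta,\qquad|\nabla\rho|\approx1,\qquad\int_{O\cap B}\delta|D^2\rho|^2\le C(\operatorname{diam}B)^{d-1}\tag{6}$$
for all balls $B$, with constants depending only on $L$ and $d$.

**Lemma 4.2** *For $\varphi\in C_c^\infty(D)$, we have $\|D^2\varphi\|_{L^2(\Gamma_0)}\le C_{L,D}\,[\Delta\varphi]$.*

*Proof* Put $h:=-\Delta\varphi$. We first show that
$$\Big|\int_OhZ\Big|\le C[h]\Big(\int_O\delta Z^2\Big)^{1/2}\tag{7}$$
for every $Z$ that is harmonic in a neighbourhood of $\bar O$.

Let $\eta_t$ be a mollifier supported in the ball of radius $t$. Let $\zeta$ be a cut-off equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Define
$$h^\sharp(x):=\zeta(\delta(x))\,(\eta_{\delta(x)}*h)(x).$$
This function is supported in a fixed ball, and $|h^\sharp|\le C\|h\|_\infty$. The quantity $|h-h^\sharp|+\delta|\nabla h^\sharp|$ is at most $C\omega_h(\delta)$ where $\delta\le\frac12$, and at most $C\|h\|_\infty$ elsewhere. With $b:=h^\sharp/|\nabla\rho|^2$, Fubini's theorem and (6) give
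$$\int_O\Big(\frac{|h-h^\sharp|^2}{\delta}+\delta|\nabla b|^2+\delta\,b^2|D^2\rho|^2\Big)\le C[h]^2 .\tag{8}$$
By the Cauchy–Schwarz inequality, $h-h^\sharp$ obeys the bound in (7).

For $h^\sharp$, we use $2|\nabla\rho|^2=\Delta(\rho^2)-2\rho\Delta\rho$ and integrate by parts twice on $\{\delta>\varepsilon\}$. The boundary terms are $O(\varepsilon)$, and $\Delta Z=0$. Hence
$$2\int_Oh^\sharp Z=-2\int_O\rho Z\,(\nabla\rho\cdot\nabla b+b\,\Delta\rho)+\int_O\rho^2\,\nabla b\cdot\nabla Z .$$
Interior estimates give $\int_O\delta^3|\nabla Z|^2\le C\int_O\delta Z^2$. Together with (8), this proves (7).

Now let $k\in L^2(\Gamma_0)$ be supported in $D$, and let $U$ be as in (5). Since $\varphi=\Phi*h$,
$$\int_{\Gamma_0}k\,\partial_i\partial_j\varphi\,d\sigma=-\int_{\mathbb R^d}U\,\partial_ih .$$
The translates $U_\varepsilon:=U(\cdot+\varepsilon e_d)$ tend to $U$ in $L^1_{\rm loc}$ as $\varepsilon\downarrow0$, and
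$$\int_OU_\varepsilon\,\partial_ih=\int_{\Gamma_0}U_\varepsilon\,h\,n_i\,d\sigma-\int_Oh\,\partial_iU_\varepsilon .$$
Note that $\int_O\delta|\nabla U_\varepsilon|^2\le\int_O\delta|\nabla U|^2$. By (5) and (7), the right-hand side is at most $C[h]\|k\|_{L^2}$ in absolute value. The region below $\Gamma_0$ is treated in the same way. Duality completes the proof. □

**Lemma 4.3** *Let $h$ be admissible for $\Omega$, and let $\nu$ be the flux of any function in $L^2(D)$. Then the mollifications of $D^2Gh$ converge in $L^1(|\nu|)$ to a limit, again denoted by $D^2Gh$. The map $\lambda(\theta):=\langle\nu,(Gh)\circ T_\theta\rangle$ is $C^2$ near $0$, and*
$$\lambda''(0)(V,W)=\int_\Gamma D^2Gh\,(V,W)\,d\nu .$$

*Proof* Let $\varphi:=\chi_1Gh$, where the cut-off $\chi_1$ equals one near $\Gamma$ and is supported in the interior of $\{\chi=1\}$. For small $\theta$, we have $\lambda(\theta)=\langle\nu,\varphi\circ T_\theta\rangle$.

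Let $N(\varphi)$ denote the norm of $\varphi$ in $B^{2+2/q}_{q,q'}$ in case (A), its norm in $B^{2+1/q}_{q,1}$ in case (B), and $[\Delta\varphi]$ in case (C). Local elliptic regularity gives $N(\varphi)<\infty$. In case (C), this uses that $\nabla Gh$ is Hölder continuous on the support of $\chi_1$.

The mollifications $\varphi_n$ converge to $\varphi$ in $H^2$. By dominated convergence, also $N(\varphi_n-\varphi)\to0$. Here we use that the third Besov index is finite, or, in case (C), that $\omega_{\Delta\varphi_n-\Delta\varphi}\le2\omega_{\Delta\varphi}$.

We claim that, uniformly for small $\theta$,
$$\int_\Gamma|D^2\psi|\circ T_\theta\,d|\nu|\le C\,N(\psi)\qquad\text{for all }\psi\in C_c^\infty(D).\tag{9}$$
In case (A), Lemma 3.1 shows that $|\nu|$ is dominated by a finite positive measure in $H^{-1}$. The images of this measure under $T_\theta$ are bounded in mass and in $H^{-1}$, so Lemma 4.1(i) applies. In cases (B) and (C), $\nu$ has a density in $L^2(\Gamma)$. Moreover, $T_\theta\Gamma$ is covered by a fixed number of rotated graphs with uniformly bounded Lipschitz constants. Thus Lemma 4.1(ii) or Lemma 4.2 applies.

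The maps $\lambda_n(\theta):=\int\varphi_n\circ T_\theta\,d\nu$ are smooth. By Lemma 3.2, they converge to $\lambda$ in $C^1$ near $0$. By (9), the maps $\lambda_n''$ form a uniform Cauchy sequence, and $D^2\varphi_n$ is a Cauchy sequence in $L^1(|\nu|)$. □

### 4.2 Shape Hessian

Put $w:=Gg=Gy-v$. We introduce two measures on $D\setminus\Omega$, the balayages of $f$ and $g$:
$$\mu_y:=Ru=\nu_y+f1_{D\setminus\Omega},\qquad\mu_p:=Rw=\nu_p+g1_{D\setminus\Omega}.$$
For $V,W\in\Theta$, let $G_V(x,\xi)$ and $G_{VW}(x,\xi)$ be the first and second derivatives of $\theta\mapsto G(T_\theta x,T_\theta\xi)$ at $0$ in these directions. For example,
$$G_V(x,\xi)=\nabla_xG(x,\xi)\cdot V(x)+\nabla_\xi G(x,\xi)\cdot V(\xi).$$
Define
$$\alpha_V:=\nabla u\cdot V-\int G_V(\cdot,\xi)\,d\mu_y(\xi),\qquad\beta_V:=\nabla w\cdot V-\int G_V(\cdot,\xi)\,d\mu_p(\xi),$$
and $\hat\Sigma_V:=P\alpha_V-\nabla y\cdot V$. Finally, $H:=\mathrm{Id}-P$ is the harmonic replacement in $\Omega$.

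**Theorem 4.1** *Let $\Omega$ be any open set with $\bar\Omega\subset D$, and let $f$ and $y_d$ be admissible for $\Omega$. Then $J_0$ is twice differentiable at $\Omega$. For $V,W\in\Theta$, the functions $\alpha_V,\beta_V$ belong to $X$, and*
$$\mathcal J'(0)V=-\langle\mu_p,\alpha_V\rangle-\langle\mu_y,\nabla w\cdot V\rangle,$$
$$\begin{aligned}\mathcal J''(0)(V,W)={}&\int_D\hat\Sigma_V\hat\Sigma_W-\int_D\big(\nabla H\alpha_V\cdot\nabla H\beta_W+\nabla H\alpha_W\cdot\nabla H\beta_V\big)\\&+\iint G_{VW}\,d\mu_y\,d\mu_p-\int D^2u\,(V,W)\,d\mu_p-\int D^2w\,(V,W)\,d\mu_y .\end{aligned}\tag{10}$$
*All integrals converge absolutely. Those against $\nu_y$ and $\nu_p$ in the last two terms are understood as in Lemma 4.3.*

*If, in addition, $y_d^2\in W^{2,1}$ in a neighbourhood of $\Gamma$, then $M$ and $J$ are twice differentiable at $\Omega$.*

*Proof* By Lemma 4.3, $\Lambda$ is $C^2$. Theorem 3.1 then gives the first assertion. Since $\mathcal J''(0)$ is symmetric, it suffices to expand $\mathcal J(tV)$ to second order and to polarize. We use the index $t$ for $\theta=tV$, and primes for derivatives at $t=0$.

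Let $u_t:=u\circ T_t$ and $w_t:=w\circ T_t$. By (3),
$$\int_D gy_t=a_t(w_t,y_t\circ T_t)=a_0(w,u)-\langle R_tu_t,w_t\rangle .$$
Therefore,
$$\mathcal J(tV)=\text{const}-\langle R_tu_t,w_t\rangle+\tfrac12\|y_t-y\|^2_{L^2(D)}.\tag{11}$$

We next identify $S'$ and $S''$. Let $\mu,\tilde\mu$ be finite measures whose total variations lie in $X^*$ and have finite energy. A change of variables gives
$$\langle\tilde\mu,S_t\mu\rangle=\iint G(T_tx,T_t\xi)\,d\mu(\xi)\,d\tilde\mu(x).$$
The first two $t$-derivatives of the kernel are bounded by $C|x-\xi|^{2-d}$. Indeed, $V$ is Lipschitz, and the regular part of $G$ is smooth when one of its arguments lies in $\overline{D'}$. This bound is integrable for $|\mu|\otimes|\tilde\mu|$, so we may differentiate under the integral.

By Lemma 3.1, this applies to $\mu_y$, to $\mu_p$, and to test functions. We obtain
$$\alpha_V=\nabla u\cdot V-S'\mu_y\in X,\qquad\beta_V=\nabla w\cdot V-S'\mu_p\in X,\qquad\langle\mu_p,S''\mu_y\rangle=\iint G_{VV}\,d\mu_y\,d\mu_p .$$

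Iterating (2) gives
$$R_t=R-tRS'R+t^2\big(RS'RS'R-\tfrac12RS''R\big)+O(t^3).$$
Moreover, $u_t=u+t\nabla u\cdot V+o(t)$ in $X$, and likewise for $w_t$. Multiplying out, we find
$$\begin{aligned}\langle R_tu_t,w_t\rangle={}&\langle\mu_y,w_t\rangle+\langle\mu_p,u_t\rangle-\langle\mu_y,w\rangle-t\langle\mu_p,S'\mu_y\rangle\\&+t^2\big(\langle R\alpha_V,\beta_V\rangle-\tfrac12\langle\mu_p,S''\mu_y\rangle\big)+o(t^2).\end{aligned}$$
Here $\langle R\alpha_V,\beta_V\rangle=a_0(H\alpha_V,H\beta_V)$. The first two terms are $C^2$ in $t$, by Lemma 3.2 for the absolutely continuous parts and by Lemma 4.3 for the fluxes. Note that $g$ is a difference of admissible functions, since $y\in H^1(D)$.

Differentiating (3) gives $(y_t\circ T_t)'=(\mathrm{Id}-SR)\alpha_V=P\alpha_V$. Hence $(y_t-y)\circ T_t=t\hat\Sigma_V+o(t)$ in $L^2$, and
$$\|y_t-y\|_{L^2}^2=t^2\|\hat\Sigma_V\|_{L^2}^2+o(t^2).$$
Inserting these expansions into (11) proves both formulas.

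For the last assertion, choose a cut-off $\chi$ equal to one near $\Gamma$ such that $\chi y_d^2\in W^{2,1}(D)$. For small $\theta$,
$$M(T_\theta\Omega)=\text{const}+\frac12\int_\Omega I_\theta\,(\chi y_d^2)\circ T_\theta .$$
This is $C^2$ by Lemma 3.2. □

On smooth domains, the boundary expression of [4] extends to rougher data.

**Corollary 4.1** *Let $\Omega$, $V$ and $W$ be of class $C^{2,1}$, and let $f,y_d\in H^s(D)$ with $\frac12<s\le1$. Then*
$$d^2J_0(\Omega)(V,W)=\int_\Gamma\Big(\nabla y\cdot\nabla\hat P+\nabla p\cdot\nabla\hat\Sigma+\operatorname{div}\big([\nabla y\cdot\nabla p]V\big)\Big)W\cdot n\,d\Gamma .$$
*Here $\Delta\hat\Sigma=0$ and $-\Delta\hat P=\hat\Sigma$ in $\Omega$, with $\hat\Sigma=-\nabla y\cdot V$ and $\hat P=-\nabla p\cdot V$ on $\Gamma$.*

*Proof* For smooth data, this is [4, Theorem 4.1], from which $d^2M(\Omega)(V,W)=\int_\Gamma\operatorname{div}(\frac12y_d^2V)\,W\cdot n\,d\Gamma$ has been subtracted. It remains to see that both sides are continuous in $(f,y_d)\in H^s\times H^s$.

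For the left side, this follows from (1), (10), and Lemmas 3.1 and 4.1(ii), since $H^s\subset B^{1/2}_{2,1}$. For the right side, elliptic regularity and interpolation show that $y,p\in H^{2+s}(\Omega)$ and $\hat\Sigma,\hat P\in H^{1+s}(\Omega)$ depend continuously on the data. The trace operator from $H^s(\Omega)$ to $L^2(\Gamma)$ is bounded. □

**Remark 4.1** If $f,y_d\in H^1(D)$, then Theorem 4.1 shows that $d^2J$ exists exactly when $d^2M$ does. This can fail, so the hypothesis on $y_d$ in [4] has to be strengthened. Let $\Omega$ be the unit ball, $f=0$, $y_d=1+\big||x|-1\big|^{3/4}\in H^1(D)$, and $V=W=x$ near $\Gamma$. Then
$$dJ(T_{tW}\Omega)V=\tfrac12|\Gamma|\,(1+t)^d(1+t^{3/4})^2,$$
which has no right derivative at $t=0$.

## 5 Optimality of the Conditions on the Data

### 5.1 Preliminary Results

**Lemma 5.1** *Let $\omega$ be a modulus and $\phi\in C_c^\infty(\mathbb R^d)$. Consider functions $\phi_i=a_i\phi((\cdot-x_i)/r_i)$ with $|a_i|\le\omega(r_i)$ and bounded $r_i$. Suppose that at most $N$ of them are nonzero at any point. Then $\|\sum_i\phi_i\|_{C^\omega}\le CN$.*

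*Proof* By concavity,
$$|\phi_i(x)-\phi_i(x')|\le C\omega(r_i)\min(1,|x-x'|/r_i)\le C\omega(|x-x'|).$$
At most $2N$ of these differences are nonzero. □

**Lemma 5.2** *Let $\omega$ be a modulus with $\int_0^1\omega(t)^2\,dt/t=\infty$. There are a bounded Lipschitz domain $\Omega\subset\mathbb R^2$ and $g_0\in C_c^\infty(\Omega)$ such that $p_0:=G_\Omega g_0$ satisfies*
$$\int_\Omega\omega\big(\operatorname{dist}(x,\Gamma)\big)\,|D^2p_0|\,dx=\infty .$$

*Proof* Since $\sum_k\omega(9^{-k})^2=\infty$, there are $b_k\ge0$, $k\ge1$, with $\sum b_k^2\le1$ and $\sum b_k\omega(9^{-k})=\infty$. Following Salem and Zygmund [21], let $\psi$ be a weak-$*$ limit of
$$\tfrac14\operatorname{Im}\prod_{k\le n}(1+ib_k\cos3^k\vartheta).$$
Then $|\psi|\le e^{1/2}/4<\pi/4$, the mean of $\psi$ is zero, and $\hat\psi(3^k)=b_k/8$.

Let $E$ be holomorphic in the unit disc, with $E(0)=0$ and with $\operatorname{Im}E$ the Poisson integral of $\psi$. Its Taylor coefficient of order $3^k$ has absolute value $b_k/4$. Define
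$$\kappa(z):=z\exp\int_0^z\frac{e^{E(\zeta)}-1}{\zeta}\,d\zeta,\qquad\text{so that}\qquad\frac{z\kappa'}{\kappa}=e^E .$$
We have $|\operatorname{Im}e^E|\le\operatorname{Re}e^E$. Hence $\kappa$ is starlike and univalent. It maps each circle $|z|=r$ onto a polar graph whose logarithmic radius is $1$-Lipschitz in the angle. These graphs are uniformly bounded, since $\log|\kappa|$ has mean $\log r$ on the circle. Thus the image $\Omega$ of the disc is a bounded Lipschitz domain.

Let $g_0$ be radial, supported in a small disc around $0$, and of integral $2\pi$. Outside that disc, $p_0=-\log|\kappa^{-1}|$ by the mean value property. At $x=\kappa(z)$, we compute $(\log\kappa^{-1})'(x)=e^{-E(z)}/x$ and
$$(\log\kappa^{-1})''(x)\,\kappa'(z)^2=-\frac{E'(z)}z-\frac{e^{E(z)}}{z^2}.$$
The function $|e^E|\le\sqrt2\operatorname{Re}e^E$ is integrable over the disc. By Koebe's theorems, $\operatorname{dist}(\kappa(z),\Gamma)\ge c(1-|z|)^2$. By Cauchy's formula, the integral of $|E'|$ over the annulus $3^{-k-1}<1-|z|<3^{-k}$ is at least $cb_k$.

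After the change of variables $x=\kappa(z)$, the integral in the statement is therefore at least $c\sum_{k\ge k_0}b_k\omega(9^{-k})-C=\infty$. □

### 5.2 Counterexamples

**Theorem 5.1** *In each of the following cases, and for a sufficiently large ball $D$, there are $f\in L^2(D)$ of the stated class, $y_d\in C_c^\infty(\Omega)$ and smooth fields $V,W$ such that neither $d^2J(\Omega)(V,W)$ nor $d^2J_0(\Omega)(V,W)$ exists.*

- *(a) $2\le q\le\infty$, $r>q'$, $f\in B^{2/q}_{q,r}(D)$, and $\Omega$ is a suitable open set.*
- *(b) $\omega$ is a modulus with $\int_0^1\omega(t)\,dt/t=\infty$, $f\in C^\omega$, and $\Omega$ is a suitable open set.*
- *(c) $2\le q\le\infty$, $r>1$, $f\in B^{1/q}_{q,r}(D)$, and $\Omega$ is the unit ball.*
- *(d) $d=2$, $\omega$ is a modulus with $\int_0^1\omega(t)^2\,dt/t=\infty$, $f\in C^\omega$, and $\Omega$ is a suitable Lipschitz domain.*

*Proof* Since $y_d\in C_c^\infty(\Omega)$, the term $M$ is constant under small deformations. It therefore suffices to show that (4) has no right derivative at $0$. In cases (a)–(c) we take $y_d=0$, so that $v=0$.

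*Cases (a) and (b): the set.* Fix $\beta\in(1,2]$. Put
$$\lambda:=2^{-d/(d-1)},\qquad \ell_k:=\lambda^k,\qquad h_k:=(1+k/3)^\beta,\qquad m_k:=\Big\lfloor\frac{(d-2)k+\log_{1/\lambda}h_k}{d-1}\Big\rfloor .$$
Then $\frac14\le\lambda<\frac12$ and $m_0=0$. Since $1\le h_{k+1}/h_k<1/\lambda$, we have $m_{k+1}-m_k\in\{0,1\}$.

Start from $Q_0=[-\frac12,\frac12]^d$. If $m_{k+1}>m_k$, replace each cube of generation $k$ by its $2^d$ corner cubes of side $\ell_{k+1}$. Otherwise, replace it by one of them. Generation $k$ then consists of $N_k=2^{dm_k}$ cubes, and
$$N_k\ell_k^{d-2}\approx h_k .$$
The limit set $K$ has Lebesgue measure zero.

The natural probability measure on $K$ gives mass at most $C/N_k$ to any ball of radius $\ell_k$. Its Green potential is thus bounded by $C\sum_k\ell_k^{2-d}/N_k\le C\sum_k1/h_k<\infty$. Hence $K$ has positive capacity. Let $\Omega:=B\setminus K$, where $B$ is an open ball containing $2Q_0$.

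*Cases (a) and (b): the source.* Let $\eta:=1-2\lambda$. Choose a smooth function $\chi$ that is supported in the interior of $(1+2\eta)Q_0$ and equals $x_1^2-x_2^2$ on $(1+\eta)Q_0$. Summing over the cubes $Q$ of generation $k$, with centres $x_Q$, put
$$u_k:=\sum_Q\ell_k^2\,\chi\Big(\frac{\cdot-x_Q}{\ell_k}\Big),\qquad f_k:=-\Delta u_k .$$
Within one generation, the summands have disjoint supports. The support of each summand lies in the region where the summand of its parent is harmonic. Hence at most one of all the summands of all the $f_k$ is nonzero at any given point.

Let $a_k\ge0$ be bounded, with $\sum a_k=\infty$. Set $f:=c+\sum_ka_kf_k$, with the constant $c$ chosen so that $f\ge1$. Then $u=cG1+\sum_ka_ku_k$, where $G1$ is smooth and the series converges in $C^1$.

In case (b), take $a_k:=\omega(\ell_k)$. Lemma 5.1 gives $f\in C^\omega$.

In case (a), note that $\|D^iu_k\|_{L^q}\le C\ell_k^{2-i}(h_k\ell_k^2)^{1/q}$. We use this with $i=0$ when $2^j\ell_k\le1$, and with $i=4$ otherwise. This gives
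$$2^{2j/q}\|\Pi_jf_k\|_{L^q}\le Ch_k^{1/q}\min\{2^j\ell_k,(2^j\ell_k)^{-1}\}.$$
By Schur's test, $\|\sum a_kf_k\|_{B^{2/q}_{q,r}}\le C\|(a_kh_k^{1/q})\|_{\ell^r}$. This is finite for $a_k=1/(k+1)$ and $\beta<q/r'$. Such a $\beta>1$ exists because $r>q'$.

*Cases (a) and (b): the blow-up.* We have $y>0$ in $\Omega$, so $\nu_p=\nu[y]\ge0$. Let $e\in H^1_0(B)$ be the capacitary potential of $K$. It is nonnegative, nonzero, harmonic in $\Omega$, and equal to one quasi-everywhere on $K$. Hence
$$\nu_p(K)=\langle\nu_p,e\rangle=\int_\Omega ye>0 .$$
Let $V=W$ equal $e_1$ near $K$ and vanish near $\partial B$. For small $t$, (4) equals $-\int_K\partial_1u(x+te_1)\,d\nu_p(x)$.

For $x\in K$, the quotient $t^{-1}\big(\partial_1u_k(x+te_1)-\partial_1u_k(x)\big)$ equals $2$ if $2t\le\eta\ell_k$. For all other $k$, it is bounded in absolute value by $C\ell_k/t$, and these bounds have a bounded sum. Therefore, uniformly on $K$,
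$$\frac{\partial_1u(x+te_1)-\partial_1u(x)}t\ge2\sum_{\eta\ell_k\ge2t}a_k-C\longrightarrow\infty\qquad(t\downarrow0).$$
Thus (4) has no right derivative at $0$.

*Case (c).* Let $D$ be concentric with $\Omega$. Let $0\le\phi\in C_c^\infty(-\frac12,\frac12)$ equal one near $0$. Put
$$f_k:=\phi\big(2^k(|x|-1)\big),\qquad f:=\sum_{k\ge0}\frac{f_k}{k+1}\in L^2(D).$$
For $j\le k$, we have $\|\Pi_jf_k\|_{L^1}\le C2^{-k}$ and $\|\Pi_jf_k\|_{L^\infty}\le C2^{j-k}$. For $j>k$, we have $\|\Pi_jf_k\|_{L^q}\le C4^{k-j}2^{-k/q}$. In both cases $2^{j/q}\|\Pi_jf_k\|_{L^q}\le C2^{-|j-k|}$. Hence $f\in B^{1/q}_{q,r}$ for every $r>1$.

The potential is radial, $u=U(|x|)$, with $U\in C^1$ near $1$. Since $f\to\infty$ as $|x|\to1$, we have $U''=-f-(d-1)U'/|x|\to-\infty$. For $V=W=x$ near $\Gamma$, the function (4) equals $-U'(1+t)\int_\Omega y$, and $\int_\Omega y>0$. It has no right derivative at $0$.

*Case (d).* Take $\Omega$, $g_0$ and $p_0$ from Lemma 5.2. Let $V=e_i$ and $W=e_j$ near $\bar\Omega$. Suppose that (4) has a right derivative at $0$ for all $i,j$, all $f\in C^\omega$, and both targets $y_d=0$ and $y_d=g_0$.

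The first term in (4) is smooth, and $\nu_p=\nu[y]-\nu[y_d]$. Subtracting the two cases, we see that
$$\langle\nu[g_0],\partial_iu(\cdot+te_j)\rangle=\int g_0\,\partial_iu(\cdot+te_j)+\int f(\cdot+te_j)\,\partial_ip_0$$
has a right derivative at $0$. The first integral on the right is smooth in $t$. We apply the Banach–Steinhaus theorem in $C^\omega$ to the difference quotients of the second, and obtain
$$\Big|\int f\,\partial_i\partial_jp_0\Big|\le C\|f\|_{C^\omega}\qquad\text{for all }f\in C_c^\infty(\Omega).\tag{12}$$

Consider the Whitney squares $Q$ of $\Omega$ that lie close to $\Gamma$. Let $r_Q$ be one tenth of the side of $Q$, and let $x_Q$ maximize $|\partial_i\partial_jp_0|$ on $\bar Q$. The discs $B(x_Q,r_Q)$ have bounded overlap, and $p_0$ is harmonic on them.

Let $\phi$ be a radial bump of positive integral in the unit disc. Insert finite sums $f=\sum_Q\pm\omega(r_Q)\phi((\cdot-x_Q)/r_Q)$ into (12), with the sign of $\partial_i\partial_jp_0(x_Q)$. Lemma 5.1 and the mean value property give
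$$\sum_Q\omega(r_Q)\,r_Q^2\,\max_{\bar Q}|\partial_i\partial_jp_0|<\infty\qquad\text{for all }i,j.$$
This contradicts Lemma 5.2. □

Theorems 4.1 and 5.1, together with the elementary embeddings between Besov spaces, give the following classification.

**Corollary 5.1** *Let $2\le q\le\infty$, $1\le r\le\infty$ and $s\in\mathbb R$. Let $\omega$ be a modulus.*

1. *$J_0$ is twice differentiable at every bounded open set, for all $f,y_d\in L^2\cap B^s_{q,r}$, if and only if $s>2/q$, or $s=2/q$ and $r\le q'$.*
2. *The same holds at every bounded Lipschitz domain if and only if $s>1/q$, or $s=1/q$ and $r=1$.*
3. *$J_0$ is twice differentiable at every bounded open set, for all $f,y_d\in C^\omega$, if and only if $\int_0^1\omega(t)\,dt/t<\infty$.*
4. *The same holds at every bounded Lipschitz domain if $\int_0^1\omega(t)^2\,dt/t<\infty$. For $d=2$, this condition is also necessary.*

## 6 Conclusions

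For the Dirichlet–Poisson problem with $L^2$ data, the existence of the shape Hessian of $J_0$ at an arbitrary bounded open set is decided by the boundary functional $\Lambda$ alone. This leads to sharp conditions on the data, which differ between general open sets and Lipschitz domains, and to the expression (10). Besov classes with $q<2$, and the necessity of the square-Dini condition for $d\ge3$, have not been treated here.
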